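# The All-Shortest-Path Problem on an Arbitrary Network: Randomized and Path-Comparison Algorithms Optimal up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## *Abstract*

For a connected network with $n$ nodes and undirected branches, let $U$ be the sum, over all ordered pairs of nodes, of the maximum number of disjoint paths of length at least two between them. Nakamori and Iri showed that a valid all-shortest-path algorithm needs at least $U$ triple-operations. It is shown here that $U$ determines the complexity of the problem on every such network, within a factor $O(\log^4 n)$, in two models. First, a random sequence of triple-operations of expected length $O(U\log^4 n)$, drawn without looking at the spans, solves any given instance with probability at least $1-1/n$. Second, when spans may be asymmetric and infinite, every path-comparison method needs expected time $\Omega(U/\log^4 n)$ on some nonnegative instance, even if it is randomized and designed for the network. The method of Demetrescu and Italiano for nonnegative spans takes time $O(U+n^2\log n)$, and so is nearly optimal in this model on all networks at once. The lower bound rests on an approximate min-max theorem relating $U$ to the paths of length two in the minors of the network.

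## 1. *Introduction*

The all-shortest-path problem often has to be solved many times on one network, with different spans on the branches. It is then natural to ask what the problem costs on that particular network.

Nakamori and Iri [1] posed this question for algorithms composed of triple-operations, such as the Warshall-Floyd algorithm [2]. By counting disjoint paths they obtained a lower bound $U(G)$ for every network $G$. They showed that it is attained on complete, tree-structured, cascade and star networks. Up to a constant factor, $U(G)$ is $n^2$ times what is now called the average connectivity of $G$ [3].

Later bounds are expressed by other parameters. For $n$ nodes, $m$ branches and nonnegative spans, the time $O(mn+n^2\log\log n)$ of Pettie [4] has recently been lowered to $O(mn+n^2)$ [5]; see also [6]. Time $O(n^2w)$ suffices given an elimination ordering of width $w$ [7]. Karger, Koller and Phillips [8] proved that path-comparison methods need time $\Omega(mn)$ on certain directed networks, but this gives no bound for a network prescribed in advance. Optimality on every network, or *universal optimality*, has been established for the problem of ordering the nodes by distance from one source [9]. The aim of this paper is to determine the cost of the all-pairs problem on every connected network with undirected branches, up to logarithmic factors, for random sequences of triple-operations and for path-comparison methods.

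In §2 the two models are defined, and the bound of [1] is carried over to random algorithms. In §3 an arbitrary network is decomposed in a way whose cost is controlled by $U(G)$. In §4 this decomposition yields a random sequence of $O(U(G)\log^4 n)$ triple-operations in expectation, with error probability at most $1/n$ on each distance matrix (Theorem 4). Thus the bound of [1] is nearly attained on every network once random choices are admitted. In §5 it is proved that $U(G)$ agrees, within a factor $O(\log^4 n)$, with $n^2$ plus the largest number of paths of length two in a minor of $G$ (Theorem 8). In §6 this gives the lower bound $\Omega(U(G)/\log^4 n)$ for path-comparison methods on every network, provided that a branch may have infinite span in either direction (Theorem 9). The method of Demetrescu and Italiano [10], [11] is then seen to be universally optimal in this model, within a factor $O(\log^4 n)$, for nonnegative spans (Theorem 10).

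Apart from Menger's theorem and Fibonacci heaps, the only result used without proof is a theorem on connected dominating sets [12], stated in §5.2. The lower bounds do not apply to unrestricted algorithms, such as the recent subcubic one of Alman and Vassilevska Williams [13].

## 2. *Networks and Two Classes of Algorithms*

Let $G$ be a connected network with node set $N=\{1,\dots,n\}$, $n\ge3$, and $m$ undirected branches, without loops or parallel branches. A *walk* is a sequence of nodes in which consecutive nodes are joined by a branch, and its *length* is its number of steps. A *path* is a walk without repeated nodes. We write $P[i,j]$ for the part of a path $P$ from $i$ to $j$, and $G[A]$ for the subnetwork induced by $A\subseteq N$. Logarithms are to base 2, and all implied constants are absolute.

A *distance matrix* $D=(d_{ij})$ on $G$ assigns a *span* in $\mathbb R\cup\{\infty\}$ to each direction of each branch, in such a way that no closed walk has negative total span. We put $d_{ii}=0$, and $d_{ij}=\infty$ for distinct nonadjacent nodes. The matrix of shortest distances is denoted by $D^\infty$.

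For distinct $i,j,k$, the *triple-operation* $\langle i\,j\rangle^k$ is the assignment
$$a_{ij}:=\min(a_{ij},\,a_{ik}+a_{kj}). \tag{2.1}$$
As in [1], an *algorithm* is a sequence of triple-operations, applied to an array initially equal to $D$. Its *complexity* is its length. The entries of the array never increase and never fall below those of $D^\infty$. A *random algorithm* for $G$ is a probability distribution on algorithms which does not depend on $D$. It has *error at most $\delta$* if, for each $D$, it produces $D^\infty$ with probability at least $1-\delta$.

A *path-comparison method* [8] may compute freely with $G$ and use random bits. It learns about $D$ only by naming two walks, with arbitrary ends, and being told which has the smaller span or that the spans are equal. It must write a table with an entry for each ordered pair, such as a predecessor matrix, which specifies a shortest path for every pair at finite distance. Each comparison and each entry written takes at least one unit of time. The methods of Dijkstra, Bellman-Ford and Warshall-Floyd are of this kind.

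For $i\ne j$, let $u(i,j)$ be the maximum number of paths of length at least 2 from $i$ to $j$ with pairwise disjoint interiors. By Menger's theorem, it is also the least size of a subset of $N\setminus\{i,j\}$ meeting all such paths. Put
$$U=U(G)=\sum_{i\ne j}u(i,j),\qquad p(G)=\sum_i \deg i\,(\deg i-1). \tag{2.2}$$
Thus $p(G)$ counts the paths of length 2. Adding the inequalities $U\ge n(n-1)-2m$ and $U\ge p(G)\ge 2m-n$, and noting that $u(i,j)\le\deg i$, we obtain
$$n^2/6\le U\le 2mn. \tag{2.3}$$

The argument of [1] extends directly to random algorithms.

*Theorem 1. A random algorithm for $G$ with error at most $\delta$ has expected complexity at least $(1-\delta)U$.*

*Proof:* For each pair $(i,j)$ fix $u(i,j)$ paths as above, and let $P$ be one of them. Give span 1 to the branches of $P$ and span $n$ to all other branches. Then $P$ is the only shortest walk from $i$ to $j$. The entry $a_{ij}$ can therefore become correct only through an operation $\langle i\,j\rangle^k$ with $k$ interior to $P$. Such an operation occurs with probability at least $1-\delta$, and different paths require different operations. ■

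## 3. *Decomposition of a Network*

3.1. *Halving sets and fans.* Let $A$ be a nonempty set of nodes with $G[A]$ connected, and let $\bar A$ consist of $A$ and its neighbours. An *$A$-path* is a path of positive length with ends in $\bar A$ and interior in $A$. For distinct $i,j\in\bar A$, define $u_A(i,j)$ like $u(i,j)$, but using only $A$-paths.

We call $W\subseteq A$ a *halving set* if every component of $G[A]-W$ has at most $|A|/2$ nodes. Given $W$, a *fan* at $i\in\bar A$ is a family of $A$-paths from $i$ to $W\setminus\{i\}$, any two of which have only $i$ in common. Let $f(i)$ be the largest size of a fan at $i$. By Menger's theorem there is a set
$$S_i\subseteq A\setminus\{i\},\qquad |S_i|=f(i),$$
which meets every $A$-path from $i$ to $W\setminus\{i\}$.

The next proof adapts a standard exchange argument from the theory of tree-width (see [14]).

*Theorem 2. One can find in polynomial time a halving set $W$ such that*
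$$\min(f(i),f(j))\le 2u_A(i,j)+2\quad\text{for all distinct } i,j\in\bar A. \tag{3.1}$$

*Proof:* Start with $W=A$. We show that a pair violating (3.1) yields a smaller halving set.

Let $X\subseteq A\setminus\{i,j\}$, with $|X|=u_A(i,j)$, meet all $A$-paths of length at least 2 from $i$ to $j$. Let $R_i$ be the union of the components of $G[A\setminus(X\cup\{i,j\})]$ adjacent to $i$, and define $R_j$ likewise. These two sets are disjoint, so we may suppose that $|R_i|\le|A|/2$. The neighbours of $R_i$ in $A\setminus R_i$ lie in $X\cup\{i\}$. Put
$$W'=(W\setminus R_i)\cup X\cup(\{i\}\cap A).$$
Every component of $G[A]-W'$ either lies in $R_i$ or avoids $W$. Hence $W'$ is a halving set.

Each path of a fan at $i$ either meets $X\cup\{j\}$ or ends in $W\cap R_i$. Thus $f(i)\le|X|+1+|W\cap R_i|$. Since $f(i)>2|X|+2$, we have $|W\cap R_i|>|X|+1$, and so $|W'|<|W|$. All the quantities involved are found by maximum flow computations. ■

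3.2. *The decomposition.* We proceed as in nested dissection [15]. The set $N$ has level 0. For each set $A$ obtained, choose $W$ by Theorem 2 and take the components of $G[A]-W$ as the *children* of $A$, one level deeper.

There are at most $1+\log n$ levels. There are at most $n$ sets, since their halving sets are nonempty and disjoint. Different sets of one level are disjoint, and no branch joins them. With $f$ referring to $A$ and its halving set, put
$$M(A)=\sum_{i,j\in\bar A}\bigl(1+\min(f(i),f(j))\bigr).$$

*Theorem 3. The sum of $M(A)$ over all sets of the decomposition is $O(U\log n)$.*

*Proof:* Let $A$ range over one level. Since these sets are disjoint, $\sum_Au_A(i,j)\le u(i,j)$.

By (3.1), a term with $i\ne j$ and $u_A(i,j)\ge1$ is at most $5u_A(i,j)$. A term with $i\ne j$ and $u_A(i,j)=0$ is at most 3. In the latter case, since $G[A]$ is connected, $ij$ is a branch with an end in $A$. Each branch has ends in at most one set of the level. The terms with $i\neq j$ therefore total at most $5U+6m$.

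The terms with $i=j$ total at most $n+3m$, because $\sum_A|\bar A|\le n+m$ and $f(i)$ is at most the number of neighbours of $i$ in $A$. By (2.3), each level contributes $O(U)$. ■

## 4. *Nearly Optimal Random Algorithms*

4.1. *Construction.* The algorithm has one *stage* for each set $A$ of the decomposition, executed after the stages of its children. A stage uses random sets of intermediate nodes, as in [16], going from sparse sets to dense ones, as in [17]. Here each node $j$ is reached through $S_j$ rather than through its neighbours. The sizes of the sets $S_j$ govern both how often a node is treated and how likely it is to be sampled.

Fix $A$. For $j\in\bar A$, let $r(j)$ be the least power of 2 not less than $1+f(j)$. The nodes with the same value of $r$ form a *class*, and the number of classes is $L\le2+\log n$. For $j$ in a class $C$, define the *weight* $w(j)=w_C=r(j)|C|$. The total weight satisfies
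$$w_{\rm tot}=\sum_{j\in\bar A}w(j)\le 2M(A)\le 2n^3, \tag{4.1}$$
since $r(j)\le2(1+\min(f(i),f(j)))$ whenever $i$ and $j$ lie in the same class.

For $i\in\bar A$ and a positive integer $T$, the routine $\mathrm{ROW}(i,T)$ is as follows, assignments with a repeated index being omitted.

```
for t := 1 step 1 until 2T do
  for each class C such that w_C divides t do
    for each j in C and each k in S_j do
      a_ij := min (a_ij, a_ik + a_kj)
```

The routine $\mathrm{COLUMN}(i,T)$ has $a_{ji}:=\min(a_{ji},a_{jk}+a_{ki})$ in the last line instead.

Let $\lambda=8\lceil\ln n\rceil$, and let $T_0$ be the least power of 2 not less than $w_{\rm tot}$. The stage for $A$ is the following.

```
for T := T_0, T_0/2, ..., 2, 1 do
  begin form H_T by taking each node j of Ā independently
          with probability min (1, λ w(j)/T);
        for each i in H_T do
          begin ROW(i, T); COLUMN(i, T) end
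  end
```

4.2. *Complexity.* A routine treats a class $C$ at most $2T/w_C$ times, with at most $w_C$ operations each time. It therefore has at most $2TL$ operations. The expected size of $H_T$ is at most $\lambda w_{\rm tot}/T$, so each value of $T$ costs at most $4\lambda Lw_{\rm tot}$ operations in expectation. By (4.1), the stage has expected complexity $O(M(A)\log^3n)$. By Theorem 3, the total is $O(U\log^4n)$.

4.3. *Probability of error.* Fix $D$, and fix a shortest path for each pair at finite distance. Let $\mathcal P$ be the set of their subpaths of positive length, so that $|\mathcal P|\le n^4/2$.

Call a path of $\mathcal P$ from $i$ to $j$ *settled* if the current $a_{ij}$ is at most its span. Paths of length 1 are settled initially, and settled paths remain settled. If $P[i,k]$ and $P[k,j]$ are settled, then $\langle i\,j\rangle^k$ settles $P[i,j]$. It suffices to settle all of $\mathcal P$.

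Consider a set $A$ with halving set $W$. Call an $A$-path *local* if its interior avoids $W$. A local path either has length 1 or is an $A'$-path for a child $A'$ of $A$.

Let $P\in\mathcal P$ be an $A$-path from $i$ to $j$. We define its *trace at $j$*, a sequence $k_0=j,k_1,\dots,k_s$ of distinct nodes. If $P[i,k_t]$ is local, stop with $s=t$. Otherwise let $x$ be the last interior node of $P[i,k_t]$ in $W$. The reverse of $P[x,k_t]$ is an $A$-path from $k_t$ to $W\setminus\{k_t\}$, so it meets $S_{k_t}$. Let $k_{t+1}$ be its first node in $S_{k_t}$. Then
$$k_{t+1}\in S_{k_t}\ \text{ and }\ P[k_{t+1},k_t]\text{ is local}\quad(0\le t<s),\qquad P[i,k_s]\text{ is local}. \tag{4.2}$$
The trace at $i$ is defined symmetrically. Traces do not depend on the random choices.

The routine $\mathrm{ROW}(i,T)$ executes $\langle i\,k_t\rangle^{k_{t+1}}$ in every run of $w(k_t)$ consecutive passes of its outer loop. Applying this for $t=q-1,\dots,0$ in turn gives the following.

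$(*)$ *Suppose that the local $A$-paths in $\mathcal P$ and the path $P[i,k_q]$ are settled, and that $w(k_0)+\dots+w(k_{q-1})\le2T$. Then $\mathrm{ROW}(i,T)$ settles $P$.*

Suppose now that $w(k_0)+\dots+w(k_{s-1})>2T$, which implies $T<T_0$. Let $t$ be the least index with $w(k_0)+\dots+w(k_t)>2T$. We say that the trace is *missed at $T$* if none of $k_0,\dots,k_t$ lies in $H_{2T}$. This has probability at most $e^{-\lambda}\le n^{-8}$. There are at most $n$ sets $A$, and for each of them at most $n^4$ traces and at most $\log(4n^3)\le n^2$ values $T<T_0$. Hence, with probability at least $1-1/n$, no trace is ever missed. Assume this from now on.

We prove, from the children upward, that the stage for $A$ settles all $A$-paths in $\mathcal P$. By the induction hypothesis, the local ones are settled when the stage begins. We claim that after the value $T$ has been treated, every $A$-path in $\mathcal P$ with an end in $H_T$ is settled. Let $P$ start at $i\in H_T$, and consider its trace at the other end.

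(a) If $w(k_0)+\dots+w(k_{s-1})\le2T$, apply $(*)$ with $q=s$. This case always holds when $T=T_0$.

(b) Otherwise, since the trace is not missed, some $k_q\in H_{2T}$ satisfies $w(k_0)+\dots+w(k_{q-1})\le2T$. The path $P[i,k_q]$ is settled by the claim for $2T$, and $(*)$ applies again.

Paths ending in $H_T$ are settled symmetrically by $\mathrm{COLUMN}$. This proves the claim. Since $H_1=\bar A$, the stage settles all $A$-paths in $\mathcal P$. Taking $A=N$, we have

*Theorem 4. For every connected network $G$ there is a random algorithm with error at most $1/n$ and expected complexity $O(U(G)\log^4n)$. It can be sampled in polynomial time from $G$ alone, and it admits negative spans. By Theorem 1, its expected complexity is within a factor $O(\log^4n)$ of that of any random algorithm for $G$ with error at most $1/3$.*

*Remark 1.* An error can be detected with $U$ further operations. For each pair choose a set $X_{ij}\subseteq N\setminus\{i,j\}$ of $u(i,j)$ nodes meeting all paths of length at least 2 from $i$ to $j$. Suppose that none of the operations $\langle i\,j\rangle^k$ with $k\in X_{ij}$ changes the array. Then induction on length shows that $a_{ij}$ is at most the span of every path from $i$ to $j$, so the array is $D^\infty$.

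*Remark 2.* Theorem 4 does not assert that one fixed sequence is correct for all distance matrices. The least length of such a sequence is not determined here.

## 5. *Disjoint Paths and Minors*

A *minor* of $G$ is a simple graph obtained by deleting nodes and branches and contracting branches. Its nodes may be regarded as disjoint connected sets of nodes of $G$. Let $p^*(G)$ be the maximum of $p(H)$ over all minors $H$ of $G$, connected or not. We shall compare $U(G)$ with $p^*(G)$ by means of three preliminary theorems.

5.1. *Contraction onto an inseparable set.* A set $Z$ of nodes is *$h$-inseparable* if, for every set $S$ of fewer than $h$ nodes, $Z\setminus S$ lies in one component of $G-S$. A graph is *$h$-connected* if it has more than $h$ nodes and its whole node set is $h$-inseparable.

The following proof is modelled on the deletion-contraction lemma for element-connectivity [18], [19]. There the separators may not contain terminals. Here they may contain nodes of $Z$, and a degree condition makes up for this.

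*Theorem 5. Let $h\ge1$, and let $Z$ be a nonempty $h$-inseparable set in a graph $G$, not necessarily connected. If $G[Z]$ has minimum degree at least $2h$, then $G$ has an $h$-connected minor with $|Z|$ nodes.*

*Proof:* We use induction on the number of branches. If all nodes outside $Z$ are isolated, take $G[Z]$. Otherwise let $e=xy$ be a branch with $x\notin Z$. Let $G/e$ be obtained by contracting $e$, the new node keeping the name $y$. Neither deleting nor contracting $e$ removes a branch of $G[Z]$. It therefore suffices to show that $Z$ is $h$-inseparable in $G-e$ or in $G/e$. Suppose that it is in neither.

From $G-e$ we obtain a partition $N=A_1\cup S\cup A_2$ with $|S|\le h-1$, such that $A_1$ and $A_2$ both meet $Z$ and no branch other than $e$ joins them.

A set of fewer than $h$ nodes separating $Z$ in $G/e$ must contain the contracted node, for otherwise it would separate $Z$ in $G$. Hence we also obtain a partition $N=B_1\cup T\cup B_2$ with $|T|\le h$ and $x,y\in T$, such that $B_1$ and $B_2$ both meet $Z$ and no branch joins them.

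Since $e$ has both ends in $T$, all outside neighbours in $G$ of the *corner* $A_a\cap B_b$ lie in
$$\partial_{ab}=(S\cap B_b)\cup(S\cap T)\cup(A_a\cap T).$$
If $|\partial_{ab}|<h$, this corner contains no node of $Z$, because $\partial_{ab}$ separates it from $Z\cap A_{3-a}$. Now
$$|\partial_{11}|+|\partial_{22}|=|\partial_{12}|+|\partial_{21}|=|S|+|T|\le2h-1.$$
So one corner of each opposite pair misses $Z$. These two corners lie in the same set $F\in\{A_1,A_2,B_1,B_2\}$, and then $Z\cap F\subseteq S\cup T$.

Take $z\in Z\cap F$. As $e$ is not a branch of $G[Z]$, the neighbours of $z$ in $G[Z]$ lie in $F\cup S\cup T$, and hence in $S\cup T$. Their number is at most $2h-1$, a contradiction. ■

5.2. *Solid sets.* Call a set *$k$-solid* if it is $k$-inseparable and all its nodes have degree at least $k$ in $G$. Put
$$\Psi(G)=\max\{k|X|^2: k\ge1,\ X\text{ is }k\text{-solid}\}.$$
Since $N$ is 1-solid, $\Psi(G)\ge n^2$.

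A *connected dominating set* is a set of nodes which induces a connected subgraph and contains a neighbour of every other node. We use the following theorem of Censor-Hillel, Ghaffari, Giakkoupis, Haeupler and Kuhn [12]: *there is a constant $c_0>0$ such that every $h$-connected graph with $\nu$ nodes has at least $c_0h/\log^2\nu$ pairwise disjoint connected dominating sets.*

*Theorem 6. $\Psi(G)=O\bigl((n^2+p^*(G))\log^2n\bigr)$.*

*Proof:* Let $X$ and $k$ attain $\Psi(G)$, and put $s=|X|$. We may assume that $k\ge c_1\log^2n$ for a large constant $c_1\geq 192$, since otherwise the assertion is immediate. The set $X$ need not contain any branch. We use its extremality to find a set of comparable size to which Theorem 5 applies.

For $1\le d\le k$, let $Y_d$ be the set of nodes with at least $d$ neighbours in $X$. After the removal of fewer than $d$ nodes, each remaining node of $Y_d$ still has a neighbour in $X$. Thus $X\cup Y_d$ is $d$-solid, and the choice of $X$ gives
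$$|X\cup Y_d|\le s\sqrt{k/d}. \tag{5.1}$$

At each $x\in X$ choose $k$ branches and direct them away from $x$. This gives $ks$ arcs, at most two on any branch. Put $q=\lfloor k/16\rfloor\ge k/32$. By (5.1), the number of arcs with head outside $Y_q$ is at most
$$\sum_{d=1}^{q-1}|Y_d|\le2s\sqrt{kq}\le ks/2.$$
Hence at least $ks/2$ arcs lie within $X\cup Y_q$, a set of fewer than $6s$ nodes.

Put $h=\lfloor k/96\rfloor\ge2$. Repeatedly discard from $X\cup Y_q$ a node having fewer than $2h$ neighbours in what remains, and call the final set $Z$. Fewer than $4h\cdot6s\le ks/4$ arcs are lost, so at least $ks/4$ arcs lie within $Z$. Each node is the tail of at most $k$ arcs, whence $|Z|\ge s/4$. The set $Z$ is $h$-inseparable in $G$, as $h\le q$, and $G[Z]$ has minimum degree at least $2h$. By Theorem 5, $G$ has an $h$-connected minor with $|Z|$ nodes.

By [12], this minor has $g\ge c_0h/\log^2n$ disjoint connected dominating sets, and $g\ge2$ if $c_1$ is large enough. The $\lfloor g/2\rfloor$ smallest of them together contain at most $|Z|/2$ nodes. Contracting each of these produces $\lfloor g/2\rfloor$ nodes of degree at least $|Z|/2\ge2$. Therefore
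$$p^*(G)\ge\lfloor g/2\rfloor\,|Z|^2/8=\Omega(ks^2/\log^2n).\qquad■$$

5.3. *A recurrence for $U$.* In the next theorem, $W$, $f$ and $S_i$ are those of §3.1 for $A=N$.

*Theorem 7. With $A'$ ranging over the components of $G-W$,*
$$U(G)\le\sum_{i\ne j}\bigl(1+\min(f(i),f(j))\bigr)+2\sum_i(\deg i)^2+\sum_{A'}U(G[A']). \tag{5.2}$$

*Proof:* Since $|S_i|\le\deg i$ and $u(i,j)\le\deg i$, the pairs with $j\in S_i$ or $i\in S_j$ contribute at most $2\sum_i(\deg i)^2$. Consider any other pair.

Suppose that $i,j\notin W$. Among $u(i,j)$ paths with disjoint interiors, those which meet $W$ give a fan at $i$ and a fan at $j$. Their number is thus at most $\min(f(i),f(j))$. The others lie in a component $A'$ containing both $i$ and $j$, and are counted in $U(G[A'])$.

Suppose that one of the nodes, say $j$, lies in $W$. Every path from $i$ to $j$ meets $S_i$ in its interior, so $u(i,j)\le f(i)$. If $S_j$ separates $i$ from $j$, then also $u(i,j)\le f(j)$. Otherwise $i$ lies in the component of $G-S_j$ containing $j$, and $j$ is the only node of $W$ in that component. Every path from $i$ to $W$ then meets $S_j\cup\{j\}$, so $f(i)\le f(j)+1$. In both cases $u(i,j)\le1+\min(f(i),f(j))$. ■

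5.4. *The min-max theorem.* We can now relate disjoint paths of arbitrary length to paths of length two.

*Theorem 8. There is a constant $c$ such that, for every connected network $G$ with $n\geq3$ nodes,*
$$p^*(G)\le U(G)\le c\,\bigl(n^2+p^*(G)\bigr)\log^4n.$$

*Proof:* For each path $(I,K,J)$ of a minor, choose $i\in I$ and $j\in J$ adjacent to the set $K$, and join them through $K$. The paths so obtained for one pair $(i,j)$ come from different sets $K$, and hence have disjoint interiors. This proves the first inequality.

For the second, let $n_d$ be the number of nodes with $f(i)\ge d$, in the notation of §5.3. Let $d\ge3$, and put $k=\lfloor(d-1)/2\rfloor\ge d/4$. By (3.1), any two of these $n_d$ nodes satisfy $u(i,j)\ge k$. They also have degree at least $d$, so they form a $k$-solid set. Hence $n_d^2\le4\Psi(G)/d$. This inequality holds for $d\le2$ as well, since $\Psi(G)\ge n^2$. Therefore
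$$\sum_{i\ne j}\min(f(i),f(j))\le\sum_{d=1}^nn_d^2\le4(1+\ln n)\Psi(G).$$
Moreover, $\sum_i(\deg i)^2=p(G)+2m\le p^*(G)+n^2$. Theorems 6 and 7 now give
$$U(G)\le O\bigl((n^2+p^*(G))\log^3n\bigr)+\sum_{A'}U(G[A']).$$

Apply this inequality recursively to the networks $G[A']$, noting that $U=0$ on at most two nodes. There are at most $1+\log n$ levels, and the sets $A$ of one level are disjoint. Hence, on each level, $\sum_A|A|^2\le n^2$. Also $\sum_Ap^*(G[A])\le p^*(G)$, because a union of minors of disjoint subnetworks is a minor of $G$. Summing over the levels completes the proof. ■

*Remark 3.* The term $n^2$ cannot be omitted. If $G$ is a single path, then $p^*(G)\le2n$ and $U(G)=(n-1)(n-2)$.

## 6. *Nearly Optimal Path-Comparison Methods*

6.1. *A lower bound for every network.* Theorem 8 allows the hard instance of Karger, Koller and Phillips [8] to be placed in an arbitrary network. The spans (6.1) and (6.2) below are essentially theirs.

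*Theorem 9. Let $G$ be a connected network. Consider a path-comparison method, possibly randomized and designed for $G$, which is correct with probability at least $2/3$ on each distance matrix on $G$ with spans in $[0,\infty]$. There is such a matrix $D$, depending only on $G$, on which the expected number of comparisons is at least $p^*(G)/162-n^2/6$. The expected time on $D$ is*
$$\Omega\bigl(n^2+p^*(G)\bigr)=\Omega\bigl(U(G)/\log^4n\bigr).$$

*Proof:* Let $H$ be a minor with $p(H)=p^*(G)$, and number its nodes by distinct integers from $1,\dots,n$. Divide them into *sources*, *middles* and *sinks*. Call a path $(I,K,J)$ of $H$ *good* if its nodes are of these three kinds in this order. A uniformly random division makes each path of length 2 good with probability $1/27$. Fix a division with at least $p^*(G)/27$ good paths.

For each branch of $H$ from a source to a middle, or from a middle to a sink, choose one branch of $G$ representing it. Write
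$$[x_1,\dots,x_5]=\sum_t x_t(2n+1)^{5-t},$$
and give the chosen branches, in the stated direction, the positive spans
$$s(I,K)=[I,0,K,0,0],\qquad s(K,J)=[0,J,0,-K,0]. \tag{6.1}$$
Within each node set of $H$, give span 0 to both directions of the branches of a spanning tree. Let all other spans be $\infty$. This defines $D$. A walk of finite positive span projects onto a chosen branch or onto a good path of $H$, and has the span of its projection.

The good path $(I,K,J)$ has span $[I,J,K,-K,0]$. For given $I$ and $J$, the shortest one is thus that with the least $K$. Call all other good paths *losers*. There are at least $p^*(G)/27-n^2$ of them. For a loser $Q=(I_0,K_0,J_0)$, obtain $D_Q$ from $D$ by changing spans of chosen branches as follows:
$$s(I_0,K)=[I_0,0,0,K,K]\quad(K\le K_0),\qquad s(K_0,J_0)=[0,J_0,0,-K_0,-n]. \tag{6.2}$$

Under both matrices, all digits of the spans of the projections lie in $[-n,n]$. The spans are therefore ordered lexicographically by their digits. The first two digits are not changed by (6.2). Projections with the same first two digits differ only in their middle $K$, and under $D_Q$ they are ordered as follows.

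(a) For first digits $(I,0)$, the span increases with $K$.

(b) For first digits $(0,J)$, the span decreases with $K$.

(c) For first digits $(I,J)$ with $I\ne I_0$, the third digit is $K$, so the span increases with $K$.

(d) For first digits $(I_0,J)$, the last three digits are $(0,0,K)$ if $K\le K_0$ and $(K,-K,0)$ if $K>K_0$, so the span again increases with $K$. The one exception is $Q$, whose last digits $(0,0,K_0-n)$ make it the least of its group.

Apart from $Q$, these are the same orders as under $D$. Hence a comparison has the same outcome for $D$ and $D_Q$ unless one of its walks projects onto $Q$.

Fix $i\in I_0$ and $j\in J_0$. Every shortest path from $i$ to $j$ projects onto $Q$ under $D_Q$, and none does under $D$. Run the method on both matrices with the same random bits. If the run on $D$ names no walk projecting onto $Q$, the two runs coincide and one of them is wrong. This has probability at most $2/3$. Thus, on $D$, each loser is named with probability at least $1/3$. Since a comparison names at most two losers, the bound on comparisons follows.

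Writing the table takes time at least $n(n-1)$. Together with Theorem 8, this gives the bound on time. ■

*Remark 4.* The proof depends on closing directions of branches by infinite spans, and nothing is claimed for methods promised finite or symmetric spans. On a complete network with finite spans, comparing the walks $(x,a,k,x,b,l,x)$ and $(x,a,l,x,b,k,x)$ amounts to comparing $d_{ak}-d_{al}$ with $d_{bk}-d_{bl}$. Fredman's subcubic decision tree [20] is built on tests of this kind.

6.2. *A method which nearly attains the bound.* The method below, and the disjointness property on which its analysis rests, are due to Demetrescu and Italiano [10]; see [11] for the static version. We only observe that this property bounds the running time by $U(G)$. The details are included in order to cover equal and zero spans.

*Theorem 10. There is a single deterministic path-comparison method which, given any connected network $G$ and any distance matrix with spans in $[0,\infty]$, solves the problem in time $O(U(G)+n^2\log n)$. On every $G$, this is within a factor $O(\log^4n)$ of the worst-case expected time of any method admitted in Theorem 9.*

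*Proof:* Number the directed branches $e=1,\dots,2m$. Order the walks of finite span lexicographically by span, length and $\sum2^e$, the sum being taken over their steps. This key is additive, and removing a closed subwalk lowers it. Hence each pair at finite distance has a unique least walk. It is a path, which we call *canonical*, and its subpaths are canonical.

Call a path of finite span and positive length *locally shortest* if all its proper subpaths are canonical. If two locally shortest paths from $i$ to $j$ share an interior node $k$, their parts before $k$ coincide, and so do their parts after $k$. Distinct ones therefore have disjoint interiors. Consequently there are at most $U$ locally shortest paths of length at least 2.

In the method, each pair holds the least path offered to it so far. Initially the directed branches of finite span are offered. The pairs holding a path are kept in a Fibonacci heap [21], ordered by span and then by length. We repeatedly extract a least pair and *accept* its path. Later offers to that pair are ignored.

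For each $R$ which is an accepted path or a single node, we keep one list of the accepted paths of the form $(x,R)$ and one of those of the form $(R,y)$. A newly accepted path enters two such lists, and in each case is combined with all members of the opposite list for the same $R$. The combination $(x,R,y)$ is offered to the pair $(x,y)$ unless $x=y$.

We show by induction that the accepted paths are canonical. Suppose that $(i,j)$ is being extracted, and let $P$ be its canonical path. Let $P'$ be a minimal subpath of $P$ of positive length which has not yet been accepted. Then $P'$ has been offered and is held by its pair. If $P'\ne P$, that pair would precede $(i,j)$ strictly in the heap. Hence $P'=P$, and $P$ is accepted. By induction on length, every canonical path is eventually offered and accepted.

Each combination with $x\ne y$ is locally shortest and is formed once. Those with $x=y$ are determined by $(x,R)$, so there are at most $n^2$ of them. Two paths offered to one pair share no branch. A tie between them in span and length is therefore decided by their largest branch numbers, which are maintained in constant time. Thus the offers take amortized time $O(U+n^2)$ in all, and the extractions take $O(n^2\log n)$. The last assertion follows from Theorems 8 and 9. ■

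6.3. *Specially structured networks.* We give two examples.

Let $G$ be $k$-connected, $k\ge2$, with $O(kn)$ branches. Then $u(i,j)\ge k-1$ for all pairs, so $U=\Theta(mn)$. By Theorem 9, the lower bound of [8] holds up to logarithmic factors on every such network.

On the other hand, take a connected cubic expander on $t^2$ nodes and $t$ complete networks on $t$ nodes each. Join each complete network to the expander by three branches, all the ends being distinct. Then $n=2t^2$, the tree-width is $\Omega(n)$, and $mn=\Theta(n^{5/2})$. We have $u(i,j)\le t$ if $i$ and $j$ lie in the same complete network, and $u(i,j)\le4$ otherwise. Hence $U=\Theta(n^2)$, and Theorems 4 and 10 give the bounds $O(n^2\log^4n)$ and $O(n^2\log n)$, respectively.

### References

[1] M. Nakamori and M. Iri, "'Optimal' Algorithms for the All-Shortest-Path Problem on a Network" (最短路問題の“最適”算法について), Faculty of Engineering, University of Tokyo.

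[2] R. W. Floyd, "Algorithm 97: Shortest Path," *Comm. ACM* 5 (1962), 345.

[3] L. W. Beineke, O. R. Oellermann and R. E. Pippert, "The Average Connectivity of a Graph," *Discrete Math.* 252 (2002), 31-45.

[4] S. Pettie, "A New Approach to All-Pairs Shortest Paths on Real-Weighted Graphs," *Theoret. Comput. Sci.* 312 (2004), 47-74.

[5] "Pruned Report-and-Run: An Optimal APSP Algorithm under the Path-Comparison Model," arXiv:2612.10885 (2026).

[6] D. Cantone and S. Savino, "Essential-Edge-Sensitive Algorithms for All-Pairs Shortest Paths in the Path-Comparison Model," arXiv:2612.38045 (2026).

[7] L. R. Planken, M. M. de Weerdt and R. P. J. van der Krogt, "Computing All-Pairs Shortest Paths by Leveraging Low Treewidth," *J. Artificial Intelligence Res.* 43 (2012), 353-388.

[8] D. R. Karger, D. Koller and S. J. Phillips, "Finding the Hidden Path: Time Bounds for All-Pairs Shortest Paths," *SIAM J. Comput.* 22 (1993), 1199-1217.

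[9] B. Haeupler, R. Hladík, V. Rozhoň, R. E. Tarjan and J. Tětek, "Universal Optimality of Dijkstra via Beyond-Worst-Case Heaps," *Proc. FOCS*, 2024.

[10] C. Demetrescu and G. F. Italiano, "A New Approach to Dynamic All Pairs Shortest Paths," *J. ACM* 51 (2004), 968-992.

[11] Y. Peres, D. Sotnikov, B. Sudakov and U. Zwick, "All-Pairs Shortest Paths in $O(n^2)$ Time with High Probability," *J. ACM* 60 (2013); arXiv:1105.3770.

[12] K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler and F. Kuhn, "Tight Bounds on Vertex Connectivity under Sampling," *ACM Trans. Algorithms* 13, No. 2 (2017).

[13] J. Alman and V. Vassilevska Williams, "Truly Subquadratic 3SUM and Truly Subcubic APSP via Triangles in Sparse Lopsided Graphs," arXiv:2610.06783 (2026).

[14] B. A. Reed, "Tree Width and Tangles: A New Connectivity Measure and Some Applications," *Surveys in Combinatorics 1997*, pp. 87-162, Cambridge University Press, 1997.

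[15] R. J. Lipton, D. J. Rose and R. E. Tarjan, "Generalized Nested Dissection," *SIAM J. Numer. Anal.* 16 (1979), 346-358.

[16] J. D. Ullman and M. Yannakakis, "High-Probability Parallel Transitive-Closure Algorithms," *SIAM J. Comput.* 20 (1991), 100-125.

[17] A. Karczmarz and P. Sankowski, "A Deterministic Parallel APSP Algorithm and Its Applications," *Proc. SODA*, 2021.

[18] H. R. Hind and O. Oellermann, "Menger-Type Results for Three or More Vertices," *Congr. Numer.* 113 (1996), 179-204.

[19] C. Chekuri and N. Korula, "A Graph Reduction Step Preserving Element-Connectivity and Packing Steiner Trees and Forests," *SIAM J. Discrete Math.* 28 (2014), 577-597.

[20] M. L. Fredman, "New Bounds on the Complexity of the Shortest Path Problem," *SIAM J. Comput.* 5 (1976), 83-89.

[21] M. L. Fredman and R. E. Tarjan, "Fibonacci Heaps and Their Uses in Improved Network Optimization Algorithms," *J. ACM* 34 (1987), 596-615.
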